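# The Exact Cost of Feature Auto-grouping in Clustered Reduced-rank Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In clustered reduced-rank learning, a $p\times m$ coefficient matrix has rank at most $r$ and at most $q$ distinct rows. She, Shen and Zhang determined the order of the minimax risk when $q$ is polynomial in $r$ and the design is well conditioned. This paper finds the leading term, constant included. For every design of rank $k$, the unknown grouping costs at most $\sigma^2kr\{1-q^{-2p/(kr)}\}$ in prediction, to first order. For a broad class of designs it costs at least the same expression with $k$ replaced by the stable rank. No restricted eigenvalue condition is needed, and $q$ may be exponential in $r$ or larger. When the grouping is the dominant cost, this gives the exact asymptotic minimax risk for orthogonal designs, for tight frames, and for Gaussian designs with far more features than samples. For orthogonal designs the constant is also identified at every fixed $q$. One estimator attains these limits without knowing $q$ or $r$.

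## 1 Introduction

High-dimensional multivariate regression is feasible only if the coefficient matrix has some low-dimensional structure. She, Shen and Zhang (2022), called SSZ below, proposed a structure for problems in which most features are relevant. Given responses $Y\in\mathbb R^{n\times m}$ and a design $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$, their clustered reduced-rank learning (CRL) takes the coefficient matrix from
$$\mathcal S(q,r)=\{B\in\mathbb R^{p\times m}:\ \operatorname{rank}(B)\le r,\ B\text{ has at most }q\text{ distinct rows}\}.$$
Features with equal rows form a group, and the groups are unknown.

The basic theoretical question is how much it costs not to know the groups. In units of the noise variance, Theorem 1 of SSZ gives a minimax lower bound of order
$$(q+m)r+p\{\log(er)-\log\log q\},\qquad 8\le q\le e^r, \tag{1}$$
while their upper bound has $(p-q)\log q$ as its second term. These terms can differ by a factor of order $r$, and the constants are unspecified. For prediction, (1) also needs a design condition that excludes $p\gg n$ (Remark 1).

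We show that the answer has a closed form. With $k=\operatorname{rank}(X)$, under the conditions of Corollary 1,
$$\inf_{\hat B}\sup_{B\in\mathcal S(q,r)}\mathbb E\|X\hat B-XB\|_F^2\ \sim\ \sigma^2kr\{1-q^{-2p/(kr)}\}. \tag{2}$$
The paper makes four contributions.

- Sharp lower bounds are proved with no restriction on the small eigenvalues of the design. The constant in the regime $\log q\ll r$ is also obtained as a lower bound for generalized linear models.
- A finite-sample upper bound with leading term (2) is proved for every design.
- For orthogonal designs, the risk is reduced to a problem about a single row. The reduction holds whether $q$ is fixed or growing.
- Not knowing $q$ and $r$ is shown to cost nothing to first order.

Section 2 sets up the problem. Section 3 presents the bounds and compares them with earlier work. Section 4 treats adaptation, and Section 5 concludes. All proofs are in the appendix.

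*Notation and symbols.* We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, $\|\cdot\|$ for the Euclidean norm, and $[N]=\{1,\dots,N\}$. Entropy $H(\cdot)$ and mutual information $I(\cdot\,;\cdot)$ use natural logarithms. Unless stated otherwise, $C$ is a universal constant that may change between occurrences. Limits are taken along sequences in which all parameters may vary. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if the ratio is bounded away from zero and infinity.

## 2 Clustered Reduced Rank Regression

Except in Theorem 2, the model is $Y=XB+\sigma E$. The entries of $E$ are independent standard normal, $\sigma$ is known, and $X\ne0$. We assume $2\le q\le p$ and $1\le r\le q\wedge m$, and study
$$\mathcal R(X)=\mathcal R_{q,r}(X)=\sigma^{-2}\inf_{\hat B}\sup_{B\in\mathcal S(q,r)}\mathbb E\|X\hat B-XB\|_F^2 .$$
If $X^TX=nI$, the minimax risk for estimating $B$ itself is $\sigma^2\mathcal R(X)/n$.

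A design is *standardized* if its columns have equal norms. Its rank, stable rank, redundancy and coherence are
$$k=\operatorname{rank}(X),\qquad k_s=\frac{\|X\|_F^2}{\|X\|_2^2}\le k,\qquad \lambda=\frac p{k_s},\qquad \mu=\max_{i\ne j}\frac{|x_i^Tx_j|}{\|x_i\|\|x_j\|}.$$
We use two complexity measures,
$$d=(q\wedge k+m)r,\qquad \Psi(x)=xr\{1-q^{-2p/(xr)}\}.$$
The first is the order of the number of continuous parameters once the groups are known. The second measures the cost of the grouping. The function $\Psi$ is increasing, $\Psi(x)/x$ is decreasing, and $\Psi(x)\asymp (xr)\wedge(p\log q)$.

Two simpler problems serve as benchmarks. Let $\mathcal L(a)$ be the minimax risk for an $a\times m$ matrix of rank at most $r$ observed in standard Gaussian noise, the problem studied by Donoho and Gavish (2014). Let
$$\mathcal M(q,r)=\sup\ \mathbb E\|\theta-\mathbb E(\theta\mid\theta+e)\|^2,\qquad e\sim N(0,I_r),$$
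where the supremum is over all laws of $\theta$ with at most $q$ atoms in $\mathbb R^r$.

## 3 Minimax Analysis of Clustered Reduced-rank Learning

### 3.1 Sharp minimax lower bounds

We begin with what no estimator can do.

**Theorem 1.** *Let $X$ be standardized.*

*(a) $\mathcal R(X)\ge k_s\,\mathcal M(q,r)$.*

*(b) If $q\ge r+1$, then $\mathcal R(X)\ge k_sr\{1-4(k_sr/p)^{1/4}\}$.*

*(c) Suppose that $q\to\infty$ and that one of the following holds:*

- *(A) $\log(r\wedge\lambda)=o(\log q)$;*
- *(B) $\mu\to0$, and $r\wedge\lambda\le q^{1-c}$ for some fixed $c\in(0,1)$.*

*Then $\mathcal R(X)\ge(1-o(1))\,\Psi(k_s)$.*

Condition (A) holds for every rank $r$ whenever $\lambda$ is bounded. For designs with $\|x_j\|^2=n$, this only asks that $\|X\|_2^2=O(n)$.

The proof treats the $p$ rows of $B$ as users of a Gaussian multiple-access channel, and it borrows several devices from that literature. These are successive decoding with linear filters (Varanasi and Guess, 1997), rate splitting (Rimoldi and Urbanke, 1996), diagonal layering (Foschini, 1996; see also Hsieh et al., 2022), and correlation decoding in non-Gaussian noise (Lapidoth, 1996). Rupf and Massey (1994) showed that tight frames maximize the sum capacity. The extra difficulty here is that all rows must come from one set of $q$ points, as in the random-access model of Polyanskiy (2017). The interference therefore depends on the codebook being decoded.

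The next result concerns estimation in the exponential-family setting of SSZ's Theorem 1. Write $\Delta_b(A,A')=b(A)-b(A')-\langle\nabla b(A'),A-A'\rangle$.

**Theorem 2.** *Let $Y$ have density $\exp[\{\langle Y,XB\rangle-b(XB)\}/\sigma^2]$ with respect to a base measure, where the cumulant function $b$ is finite on $\mathbb R^{n\times m}$. Suppose that $\Delta_b(XB_1,XB_2)\le\kappa\|B_1-B_2\|_F^2/2$ whenever $B_1$ and $B_2$ differ in a single row. Then, for every $t\in(0,1/2)$,*
$$\inf_{\hat B}\sup_{B\in\mathcal S(q,r)}\mathbb E\|\hat B-B\|_F^2\ \ge\ \frac{2\sigma^2p\log q}{\kappa}\,(1-2t)\Big\{1-q^{-t^2}-2\sqrt{(\log q)/r}\Big\}.$$

The condition holds with $\kappa=\max_j\|x_j\|^2$ in linear regression, and with a quarter of this in logistic regression. If $q\to\infty$ and $\log q=o(r)$, the bound is $(2-o(1))\sigma^2p(\log q)/\kappa$. Corollary 1(i) shows that the constant 2 cannot be increased.

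**Remark 1** (Designs with many features). For $q\le k$, the prediction lower bound of SSZ assumes a bounded restricted condition number on $\mathcal S(q,r)$. This forces $p=O(k)$. Indeed, $X$ then maps an exponentially large packing of $\{0,1\}^p$ into a $k$-dimensional ball whose radius is comparable to the separation of the images, and a volume comparison applies. Theorem 1 has no such limitation. Part (b) shows that, for designs with $k_s\sim k$ and $p\gg kr$, even $r+1$ groups already cost the full $kr$.

### 3.2 Upper error bounds

The matching upper bound needs no assumption on the design.

**Theorem 3.** *For every $X$,*
$$\sqrt{\mathcal R(X)}\le\sqrt{\Psi(k)}+C\sqrt d .$$
*Moreover, $\mathcal M(q,r)\le r(1-q^{-2/r})$.*

For orthogonal designs there is a finer result, which remains sharp at fixed $q$.

**Theorem 4.** *Let $X^TX$ be a multiple of the identity, and put $\tilde d=d\log\{e+\Psi(p)/d\}$. Then*
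$$p\,\mathcal M(q,r)\ \le\ \mathcal R(X)\ \le\ p\,\mathcal M(q,r)+C\sqrt{\tilde d\,\Psi(p)}+C\tilde d .$$
*In the regime $\Psi(p)=o(d)$, we have $\mathcal R(X)\sim\mathcal L(q)$, which is the minimax risk with known groups.*

Reduction to a single row is the theme of compound decision theory (Robbins, 1951; Saha and Guntuboyina, 2020). Theorem 4 holds uniformly in all dimensions, with unbounded group centers and an unknown row space.

### 3.3 Exact minimax risks

**Corollary 1.** *Consider standardized designs with $d=o(\Psi(k))$.*

*(i) If $X^TX$ is a multiple of the identity, then $\mathcal R(X)\sim p\,\mathcal M(q,r)$. If also $q\to\infty$, then, however $r$ varies,*
$$\mathcal R(X)\sim pr(1-q^{-2/r}).$$

*(ii) Suppose that $q\to\infty$ and that (A) or (B) holds. If $k_s\sim k$, then $\mathcal R(X)\sim\Psi(k)$. If $p\log q=o(k_sr)$, then $\mathcal R(X)\sim\Psi(k)\sim2p\log q$.*

*(iii) Let $X$ be a standard Gaussian matrix with its columns rescaled to equal norms. Suppose that $p/n\to\infty$, $\log p=o(n)$, and $r\le q^{1-c}$ for some fixed $c\in(0,1)$. Then, for fixed or growing $q$,*
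$$\frac{\mathcal R(X)}{nr\{1-q^{-2p/(nr)}\}}\to1\quad\text{in probability.}$$

Tight frames, whose nonzero singular values are all equal, have $k_s=k$ and fall under (ii).

**Remark 2** (Error comparison). Take an orthogonal design with $q=\lfloor e^r\rfloor\to\infty$ and $p\gg q+m$. The grouping term is of order $p$ in (1) and of order $pr$ in the upper bound of SSZ. The true risk is $(1-e^{-2}+o(1))pr$.

For $X=I$ with no rank constraint, Klopp et al. (2019) obtained the order $\min\{p\log(eq)+qm,\ pm\}$. Thus the order $p(r\wedge\log q)$ of the grouping cost at orthogonal designs is essentially known. What is new here is the leading constant, its transition from $2p\log q$ to $kr$, and the lower bounds for designs with $p\gg n$.

**Remark 3** (Relation to coding theory). For one row with $\log q\asymp r$, the value $r(1-q^{-2/r})$ is implicit in the known estimation error of capacity-achieving codes (Merhav et al., 2010; Bustin and Shamai, 2013). Romanov et al. (2022) found the same capacity threshold when learning a Gaussian mixture with random centers. Our proof of Theorem 3 adapts the differential inequality behind the single-crossing property of Guo et al. (2011). The adaptation allows unknown continuous parameters and replaces the ambient dimension $km$ by $kr$.

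**Remark 4** (The role of coherence). The condition $\mu\to0$ cannot be deleted from (B). Let $X=[I_k,\dots,I_k]$ consist of $\lambda=\lfloor q^\beta\rfloor$ copies, with $0<\beta<1$, $r=m=q$ and $k=q^2$. Then $k_s=k$ and $\Psi(k)\sim2p\log q$. However, only the group counts within each set of identical columns affect $XB$. These counts have entropy at most $k\log\binom{q+\lambda}{\lambda}$, so Lemmas A.3 and A.4 give $\mathcal R(X)\le(2-2\beta+o(1))p\log q$.

## 4 Adaptation to the Number of Groups and the Rank

The preceding bounds treat $q$ and $r$ as given. They need not be known.

**Theorem 5.** *For every $X$ and $\eta\in(0,1/2]$ there is an estimator $\hat B$ such that, simultaneously for all $q$ and $r$,*
$$\sup_{B\in\mathcal S(q,r)}\sigma^{-2}\,\mathbb E\|X\hat B-XB\|_F^2\le(1+\eta)\mathcal R_{q,r}(X)+\frac{6\log q}{\eta}.$$

In Corollary 1, the assumption $d=o(\Psi(k))$ implies $q=o(k)$. Also $\Psi(k)\ge3k/4$. Hence the choice $\eta=(k+3)^{-1/2}$ attains every limit in that corollary.

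## 5 Conclusions

When the search for groups dominates the continuous parameters, its cost lies between $\Psi(k_s)$ and $\Psi(k)$ under the conditions of Theorem 1(c). The two values agree for the designs in Corollary 1.

We have not determined the constant when $d\asymp\Psi(k)$, or for a general non-flat spectrum when $p\log q$ is at least of order $k_sr$. Our upper bounds prove the existence of an estimator under Gaussian noise of known variance. They make no claim about computation or about the least-squares CRL estimator.

## Appendix A Technical Details

Set $\sigma=1$ in the Gaussian model. Projecting onto the column space of $X$ reduces prediction to the estimation of a $k\times m$ matrix $\Theta$ from $\Theta+E$.

### A.1 Bayes risks and mutual information

We use the following standard form of the minimax theorem.

**Lemma A.1.** *Observe $\Theta+E$ with $\Theta\in\mathcal T$, and let $f:\mathcal T\to[0,\infty)$. If every finitely supported prior has Bayes risk at most $\mathbb Ef(\Theta)$, then some estimator has risk at most $f(\Theta)$ at every $\Theta\in\mathcal T$.*

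*Proof.* Fix $\Theta_0$ and regard estimators as elements of $L^2(P_{\Theta_0})$. Let $K_{\Theta,\epsilon}$ be the set of those with risk at most $f(\Theta)+\epsilon$ at $\Theta$. These sets are convex. They are closed by Fatou's lemma, since the laws $P_\Theta$ are equivalent. The set $K_{\Theta_0,1}$ is bounded, hence weakly compact. Finite intersections are nonempty by the minimax theorem for finite parameter sets, so the whole intersection is nonempty. ∎

For finitely supported $\Theta$, let $Y_s=s\Theta+W_s$, where $W$ is a standard matrix Brownian motion. Put $V(s)=\mathbb E\|\Theta-\mathbb E(\Theta\mid Y_s)\|_F^2$. Then
$$2I(\Theta;Y_s)=\int_0^sV(u)\,du,\qquad V'(s)=-\mathbb E\|\operatorname{Cov}(\operatorname{vec}\Theta\mid Y_s)\|_F^2 . \tag{A.1}$$
The first identity is due to Guo et al. (2005). For the second, see Payaró and Palomar (2009). By scaling, if $\Theta$ lies in a cone, then $sV(s)$ is at most the minimax risk over that cone.

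Let $U$ be a function of $\Theta$, and let $V_U(s)$ be the Bayes risk when $U$ is also observed. Then $V_U\le V$, and the chain rule gives
$$\int_a^b(V-V_U)\,ds=2I(U;Y_b\mid Y_a)\le2H(U). \tag{A.2}$$
The function $V$ is nonincreasing, and $-\log(1-\eta)\le\eta(1+\eta)$ for $\eta\in(0,1/2]$. So if $sV_U(s)\le K$ for all $s$, then
$$V(1)\le(1+\eta)K+2I(U;Y_1\mid Y_{1-\eta})/\eta . \tag{A.3}$$

### A.2 Minimax lower bounds

For Theorem 1, scale the columns to unit norm, so that $\lambda=\|X\|_2^2\ge1$. Let $\mathcal R_0\le\mathcal R(X)$ be the supremum of the Bayes risks of priors under which all rows lie in one set of at most $q$ points of $\mathbb R^r\times\{0\}$. We prove the bounds for $\mathcal R_0$ and never use $q\le p$. When $n=p=1$, we have $\mathcal R_0=\mathcal M(q,r)$.

The next lemma says that a prior carrying nearly as much information as a Gaussian prior must have a large risk.

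**Lemma A.2.** *Let $Q$ be a finitely valued random variable. Given $Q$, let the rows of $B$ lie in a set of at most $q$ points of $\mathbb R^h$, where $h\le r$. Suppose that the $i$th column of $XB$ has unconditional covariance at most $\Gamma_i-I$, and that*
$$2I(B;Y\mid Q)\ge\sum_{i\le h}\log\det\Gamma_i-\mathcal E .$$
*Then, for $\eta\in(0,1/2]$,*
$$(1+\eta)\mathcal R_0\ge\sum_{i\le h}\operatorname{tr}(I-\Gamma_i^{-1})-\mathcal E/\eta .$$

*Proof.* Take $\Theta=XB$. The Markov chain $Q\to B\to Y_{1-\eta}$ and the maximum-entropy property of the Gaussian law give
$$2I(B;Y_{1-\eta}\mid Q)\le2I(B;Y_{1-\eta})\le\sum_i\log\det\{\eta I+(1-\eta)\Gamma_i\}.$$
Subtract this from the assumed bound and apply (A.1) conditionally on $Q$:
$$\int_{1-\eta}^1V_Q\,ds\ge-\sum_i\log\det\{I-\eta(I-\Gamma_i^{-1})\}-\mathcal E\ge\eta\sum_i\operatorname{tr}(I-\Gamma_i^{-1})-\mathcal E .$$
Finally, $sV_Q(s)\le\mathcal R_0$. ∎

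**Proof of Theorem 1(a).** Write $E=XE'/\sqrt\lambda+(I-XX^T/\lambda)^{1/2}E''$, with $E'$ and $E''$ independent standard Gaussian matrices. Observing $B+E'/\sqrt\lambda$ is then at least as informative as observing $Y$. Give the rows independent copies of a $q$-point law. They remain independent given the finer observation, so the Bayes risk for $XB$ is the sum of the $p$ row-wise Bayes risks. The supremum of this sum is $p\mathcal M(q,r)/\lambda$. ∎

**Proof of Theorem 1(b).** Put $\eta=(r/\lambda)^{1/4}$ and $a^2=\eta^3$. We may assume $\eta\le1/4$. Since $\|X^TX\|_F^2\le p\lambda$, a random assignment shows that the columns can be split into submatrices $X_1,\dots,X_r$ with
$$\sum_i\|X_i^TX_i\|_F^2\le p(1+\lambda/r).$$
If $x_j$ belongs to $X_i$, let row $j$ of $B$ be $a(1+\varepsilon_j)$ times the $i$th coordinate vector, with independent uniform signs $\varepsilon_j$. There are $r+1$ possible rows. Set $\Gamma_i=I+a^2X_iX_i^T$.

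Number the features within one submatrix, and let $e$ be the corresponding noise column. Put
$$y_j=e+a\sum_{l\le j}\varepsilon_lx_l,\qquad \Sigma_j=\operatorname{Cov}(y_j),\qquad v_j=ax_j^T\Sigma_j^{-1}y_j,\qquad s_j=a^2x_j^T\Sigma_{j-1}^{-1}x_j\le a^2 .$$
Then $\mathbb E\varepsilon_jv_j=\mathbb Ev_j^2=s_j/(1+s_j)$. Using $e^{\varepsilon v_j}/(2\cosh v_j)$ as a trial posterior gives
$$I(\varepsilon_j;y_j)\ge\mathbb E(\varepsilon_jv_j-\log\cosh v_j)\ge\frac{s_j}{2(1+s_j)}\ge\frac{\log(1+s_j)}{2(1+a^2)} .$$
Now $1+s_j=\det\Sigma_j/\det\Sigma_{j-1}$. The chain rule, with the signs revealed in decreasing order, yields $2I(B;Y)\ge(1+a^2)^{-1}\sum_i\log\det\Gamma_i$. As $\sum_i\log\det\Gamma_i\le a^2p$, Lemma A.2 applies with $\mathcal E=a^4p=\eta^2k_sr$. The Cauchy–Schwarz inequality on the eigenvalues gives
$$\sum_i\operatorname{tr}(I-\Gamma_i^{-1})\ge\frac{(a^2p)^2}{a^2p+a^4p(1+\lambda/r)}=\frac{k_sr}{1+\eta+\eta^4}.$$
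Hence $\mathcal R_0\ge k_sr(1-3\eta)/(1+\eta)\ge k_sr(1-4\eta)$. ∎

**Proof of Theorem 1(c).** We prove the following claim under the hypotheses of part (c).

*Claim. Fix $\gamma>0$ and $c_1>0$. Let $h\le r$ be integers with $h\to\infty$ and $\omega:=\gamma h/(2\lambda)\le(1-c_1)\log q$. Then $\liminf\mathcal R_0/(k_sh)\ge1-e^{-\gamma}$.*

To deduce part (c), pass to a subsequence along which $r$ is constant or tends to infinity, and $2\lambda(\log q)/r\to\gamma_*\in[0,\infty]$.

- If $r$ is constant, then $\mathcal M(q,r)\to r$ by Lemma A.1, because the minimax risk over $\mathbb R^r$ is $r$. Part (a) and $\Psi(k_s)\le k_sr$ finish this case.
- If $r\to\infty$ and $\gamma_*>0$, take $h=r$ and let $\gamma\uparrow\gamma_*$.
- If $\gamma_*=0$, then $\Psi(k_s)\sim2p\log q$. Take $h=\lfloor2(1-\gamma)\lambda(\log q)/\gamma\rfloor$ and let $\gamma\downarrow0$.

For the claim, we may assume that $\lambda$ is bounded or tends to infinity. Fix a large integer $T$. In this proof $C$ depends only on $\gamma$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to the limit at fixed $T$, uniformly over rows and stages.

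*Step 1: amplitudes.* Put $\delta=\gamma/(T\lambda)$ and $\Sigma_0=I$. For $t\in[T]$, let $a_{jt}^2$ be $1/(x_j^T\Sigma_{t-1}^{-1}x_j)$ rounded down to a multiple of $1/T$, and set
$$\Sigma_t=\Sigma_{t-1}+\delta\sum_ja_{jt}^2x_jx_j^T .$$
We have $1\le a_{jt}^2\le\|\Sigma_{t-1}\|_2$, so $\|\Sigma_t\|_2\le(1+\gamma/T)\|\Sigma_{t-1}\|_2$. Therefore
$$\|\Sigma_t\|_2\le e^\gamma,\qquad 1\le a_{jt}^2\le e^\gamma,\qquad 1-1/T\le a_{jt}^2x_j^T\Sigma_{t-1}^{-1}x_j\le1 . \tag{A.4}$$
The matrix $\Sigma_{t-1}^{-1/2}(\Sigma_t-\Sigma_{t-1})\Sigma_{t-1}^{-1/2}$ has norm at most $C/T$ and trace between $(1-1/T)\delta p$ and $\delta p$. Summing the increments of $\log\det\Sigma_t$ gives
$$(1-C/T)\gamma k_s\le\log\det\Sigma_T\le\gamma k_s . \tag{A.5}$$
Since $1-e^{-x}\ge x(1-e^{-\gamma})/\gamma$ on $[0,\gamma]$, it follows that
$$\operatorname{tr}(I-\Sigma_T^{-1})\ge(1-C/T)\,k_s(1-e^{-\gamma}). \tag{A.6}$$

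*Step 2: the prior.* There are $L=T^2$ stages. Let $g=\lfloor h/(L+T)\rfloor$. Among the first $h$ columns, choose disjoint blocks of $g$ columns, indexed by $1-T,\dots,L-1$. Each row is active in a given stage with probability $\pi$, and in at most $\nu$ stages overall. There are two cases.

- If $\lambda$ is bounded, every row is active in every stage. Thus $\pi=1$ and $\nu=L$.
- If $\lambda\to\infty$, put $\omega_0=\sqrt{h\wedge\log q}$, $\pi=L^{-1}\min(1,\omega/\omega_0)$ and $\nu=1$. Each row independently chooses one stage, each with probability $\pi$, or none.

Put $\tau=\delta/\pi$, $M=gT$ and $J=\tau M/2=\gamma g/(2\pi\lambda)$. In the second case, $\pi\lambda=L^{-1}\min\{\lambda,\gamma h/(2\omega_0)\}\to\infty$ and $J=(gL/h)\max(\omega,\omega_0)$. So in both cases, eventually,
$$J\to\infty,\quad \nu J\le(1-c_1)\log q,\quad \tau\le\gamma/T,\quad \tau(1-\pi)\to0,\quad \pi\lambda=O(r\wedge\lambda). \tag{A.7}$$
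Let $C_0=3^L(Te^\gamma)^T$ and $N=\lfloor(q/C_0)^{1/\nu}\rfloor$. Under either (A) or (B), eventually,
$$Ne^{-J}\ge q^{c_1/(2\nu)},\qquad \pi\lambda/N\to0 . \tag{A.8}$$

Let $\xi_{j\ell}$ be an independent uniform sign if row $j$ is active in stage $\ell$, and zero otherwise. Draw independent uniform vectors $c_{\ell\alpha t}\in\{\pm1\}^g$ for $\ell\in[L]$, $\alpha\in[N]$ and $t\in[T]$. Let $Q$ consist of these vectors and the $\xi_{j\ell}$. Independently of $Q$, draw independent uniform labels $z_{j\ell}\in[N]$.

Starting from $B=0$, for every $j,\ell,t$ add
$$\sqrt\tau\,\xi_{j\ell}\,a_{jt}\,c_{\ell,z_{j\ell},t}$$
to block $\ell-t$ of row $j$. Given $Q$, a row is determined by its amplitudes, its vector $(\xi_{j\ell})_\ell$, and at most $\nu$ labels. Hence there are at most $C_0N^\nu\le q$ possible rows. The signs make the contributions to any one column uncorrelated, so every column of $XB$ has covariance at most $\Sigma_T-I$.

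*Step 3: a filtered observation.* Let $Y^{(\ell)}$ be $Y$ with the contributions of the stages after $\ell$ removed. Fix $j$ and $\ell$, and condition on $\xi_{j\ell}=1$ in this step and the next. The case $\xi_{j\ell}=-1$ is symmetric.

Put $v_t=a_{jt}\Sigma_{t-1}^{-1}x_j$ and $\rho_i^{tt'}=a_{it'}v_t^Tx_i$. By (A.4), $\|v_t\|^2\le v_t^T\Sigma_{t-1}v_t\le1$, and
$$|\rho_i^{tt'}|\le e^{\gamma/2},\qquad \sum_i(\rho_i^{tt'})^2\le e^\gamma\lambda,\qquad 1-1/T\le\rho_j^{tt}\le1 .$$
Let $u_t^T$ be $v_t^T$ times block $\ell-t$ of $Y^{(\ell)}$, and let $u=(u_t)_t\in\mathbb R^M$. Writing $\ell'=\ell-t+t'$ and omitting terms with $\ell'<1$, we have
$$u_t=e_t+\sqrt\tau\sum_{t'\le t}\sum_\alpha w_\alpha^{tt'}c_{\ell'\alpha t'},\qquad w_\alpha^{tt'}=\sum_{i:\,z_{i\ell'}=\alpha}\xi_{i\ell'}\rho_i^{tt'},$$
where $e_t\sim N(0,\|v_t\|^2I_g)$.

Given $(\xi,z)$, the coordinates of $u_t$ are independent and centered. They have variance $s_t^2=\|v_t\|^2+\tau\sum_{t',\alpha}(w_\alpha^{tt'})^2$ and fourth moment at most $3s_t^4$. Also,
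$$\mathbb Es_t^2\le v_t^T\Sigma_{t-1}v_t+\delta e^\gamma\lambda+\tau\le1+C/T .$$
For fixed $t,t'$, suppress these indices and the stage, and expand
$$\tau\sum_\alpha w_\alpha^2=\tau\sum_i\xi_i^2\rho_i^2+\tau\sum_{i\ne i'}\xi_i\xi_{i'}\rho_i\rho_{i'}1\{z_i=z_{i'}\}.$$
The first term has variance at most $\tau^2\pi(1-\pi)e^{2\gamma}\lambda\le C\tau(1-\pi)$. In the second, distinct unordered pairs are uncorrelated, so the variance is at most $2(\mathbb E\,\tau\sum_i\xi_i^2\rho_i^2)^2/N\le C/N$. Both variances tend to zero, and $g\to\infty$. Chebyshev's inequality now gives
$$\mathbb P\{\|u\|^2\le(1+C/T)M\}\to1 . \tag{A.9}$$

*Step 4: list decoding.* Write $c_\alpha=(c_{\ell\alpha t})_t\in\{\pm1\}^M$, and form the list
$$\mathcal A=\{\alpha:\ c_\alpha^Tu\ge(1-2/T)\sqrt\tau M\}.$$
It is a function of $(Q,Y^{(\ell)})$. Let $u^{-\alpha}$ be $u$ with the terms containing $c_\alpha$ removed. Then $c_\alpha$ is independent of $(u^{-\alpha},\xi,z)$, and
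$$c_\alpha^Tu=\sqrt\tau\,g\sum_tw_\alpha^{tt}+c_\alpha^Tu^{-\alpha}. \tag{A.10}$$

For the true label $\alpha=z_{j\ell}$, the variable $w_\alpha^{tt}-\rho_j^{tt}$ has second moment at most $e^\gamma\pi\lambda/N\to0$. The last term of (A.10) has second moment at most $\mathbb E\|u\|^2\le CM$. Since $\tau M\to\infty$, we get $\mathbb P(z_{j\ell}\in\mathcal A)\to1$.

To bound the size of the list, call $\alpha$ *heavy* if $\max_t|w_\alpha^{tt}|>1/T$. Suppose that $\alpha\in\mathcal A$ is not heavy and that the event in (A.9) holds. Then $\|u-u^{-\alpha}\|^2\le\tau M/T^2$, and so
$$\|u^{-\alpha}\|^2\le(1+C/T)M,\qquad c_\alpha^Tu^{-\alpha}\ge(1-3/T)\sqrt\tau M .$$
By Hoeffding's inequality given $u^{-\alpha}$, this has probability at most $e^{-(1-C/T)J}$.

We next show that the expected number of heavy labels is at most $q^{o(1)}$. Under (A), it is at most
$$T^2\sum_{t,\alpha}\mathbb E(w_\alpha^{tt})^2=O(1+\pi\lambda)=q^{o(1)} .$$
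Bounded $\lambda$ is covered by (A). Under (B) we may therefore assume $\lambda\to\infty$, so that $N\asymp q$. Fix $t$, write $\rho_i=\rho_i^{tt}$, and put $\zeta=c/(2T)$ and $S=\{i:|\rho_i|>\zeta\}$. Note that $j\in S$. We have
$$\zeta e^{-\gamma/2}|S|\le\Big\|\sum_{i\in S}\operatorname{sign}(\rho_i)x_i\Big\|\le(|S|+\mu|S|^2)^{1/2}.$$
Since $\mu\to0$, this gives $|S|=O(1)$, so the rows in $S$ use $O(1)$ labels. Let $w'_\alpha$ be the contribution of the other rows to $w_\alpha^{tt}$. With $s=T\log N$,
$$\log\mathbb Ee^{\pm sw'_\alpha}\le\frac\pi N\sum_{i\notin S}\{\cosh(s\rho_i)-1\}\le\frac{\pi\lambda e^\gamma}{N\zeta^2}\,e^{s\zeta}=O(q^{-c/2}).$$
Thus $\mathbb P(|w'_\alpha|>1/T)=O(1/N)$, and the expected number of heavy labels is $O(1)$.

By Markov's inequality, (A.8) and $J\to\infty$, the event
$$\{z_{j\ell}\in\mathcal A,\ |\mathcal A|\le Ne^{-(1-C/T)J}\}$$
has probability tending to one, after enlarging $C$. If $z_{j\ell}$ were independent of $(Q,Y^{(\ell)})$, its probability would be at most $e^{-(1-C/T)J}$. Apply data processing for relative entropy to this event, and then remove the conditioning on $\xi_{j\ell}$. This gives
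$$I(z_{j\ell};Y^{(\ell)}\mid Q)\ge\pi J\{1-C/T-o(1)\}.$$

*Step 5: conclusion.* Reveal the labels stage by stage, from $L$ down to $1$. The chain rule and the independence of the labels give
$$2I(B;Y\mid Q)\ge2\sum_{\ell,j}I(z_{j\ell};Y^{(\ell)}\mid Q)\ge\gamma k_sh\{1-C/T-o(1)\}.$$
Here we used $2Lp\pi J=\gamma k_sgL$ and $gL/h\to T/(T+1)$. By (A.5), Lemma A.2 applies with $\Gamma_i=\Sigma_T$ and $\mathcal E=\{C/T+o(1)\}k_sh$. By (A.6),
$$(1+\eta)\liminf\frac{\mathcal R_0}{k_sh}\ge1-e^{-\gamma}-\frac C{\eta T}.$$
Let $T\to\infty$ and then $\eta\to0$. ∎

**Proof of Theorem 2.** Put $\epsilon=2\sqrt{(\log q)/r}$. Two independent random sign vectors in $\mathbb R^r$, scaled to unit norm, have inner product above $\epsilon$ with probability at most $q^{-2}$. Hence there are unit vectors $c_1,\dots,c_q$ with pairwise inner products at most $\epsilon$. Draw the rows independently and uniformly from $ac_1,\dots,ac_q$, where $a^2=2(1-2t)\sigma^2(\log q)/\kappa$.

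To bound the risk for one row, reveal all the others. Let $\Lambda_\alpha$ be the likelihood ratio of the row value $ac_\alpha$ against the row value $0$. Let $\psi$ denote $b(XB)/\sigma^2$ as a function of this row. Expanding $\psi$ about $ac_\alpha$ and using the assumption twice,
$$\log\mathbb E_0\Lambda_\alpha^{1+t}=\psi((1+t)ac_\alpha)-(1+t)\psi(ac_\alpha)+t\psi(0)\le t(1+t)(1-2t)\log q .$$
The posterior weights $w_\alpha$ therefore satisfy
$$\mathbb E\max_\alpha w_\alpha=\frac1q\,\mathbb E_0\max_\alpha\Lambda_\alpha\le\frac1q\Big(\sum_\alpha\mathbb E_0\Lambda_\alpha^{1+t}\Big)^{1/(1+t)}\le q^{-t^2}.$$
The posterior variance is $a^2(1-\|\sum_\alpha w_\alpha c_\alpha\|^2)\ge a^2(1-\max_\alpha w_\alpha-\epsilon)$. Take expectations and sum over the rows. ∎

### A.3 Upper error bounds

The first lemma turns a bound on entropy into a bound on risk.

**Lemma A.3.** *In the setting of (A.2), suppose that $H(U)\le H$ and $sV_U(s)\le K$ for all $s$. Then $\sqrt{V(1)}\le\sqrt K+\sqrt{2H}$. If also, for some $D>0$ and $\Delta\ge0$,*
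$$-s^2V'(s)\ge\{sV(s)-\Delta\}_+^2/D\quad\text{for all }s, \tag{A.11}$$
*then*
$$\sqrt{V(1)}\le\sqrt K+\{(D+2\Delta)(1-e^{-2H/D})\}^{1/2}.$$

*Proof.* Put $\rho(t)=e^tV(e^t)$. By (A.2), $\int_{-\infty}^0(\rho-K)_+\,dt\le2H$. Let $\varphi(x)=\int_0^x(1-K/y)_+\,dy$. The inequality $\log y\le2(\sqrt y-1)$ gives
$$(\sqrt x-\sqrt K)_+^2\le\varphi(x)\le x .$$
Set $G=\varphi(\rho)$, so that $G(-\infty)=0$. Since $\rho'\le\rho$, we have $G'\le(\rho-K)_+$. Hence $G(0)\le2H$, which proves the first bound.

Under (A.11), $\rho'\le\rho-(\rho-\Delta)_+^2/D\le\rho(D+2\Delta-\rho)/D$. As $G\le\rho$,
$$G'\le(\rho-K)_+\,(D+2\Delta-G)/D .$$
Gronwall's inequality gives $D+2\Delta-G(0)\ge(D+2\Delta)e^{-2H/D}$, which proves the second bound. ∎

The second lemma is a standard perturbation estimate.

**Lemma A.4.** *Let $Y=\Theta+E\in\mathbb R^{a\times m}$ with $\operatorname{rank}(\Theta)\le r$. Let $\hat P$ project onto $r$ leading eigenvectors of $Y^TY$. Then*
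$$\mathbb E\|\Theta(I-\hat P)\|_F^2\le Cr(\sqrt{am}+m),\qquad \mathcal L(a)\le ar+Cr(\sqrt{am}+m).$$

*Proof.* Let $P$ be a rank-$r$ projection with $\Theta P=\Theta$, and let $P_c$ project onto the column space of $\Theta$. Write $x=\|\Theta(I-\hat P)\|_F$ and $y=\|E^TE-aI\|_2$. Expanding $\operatorname{tr}\{Y^TY(\hat P-P)\}\ge0$ gives
$$x^2\le2x\|P_cE\|_F+2ry .$$
Hence $x^2\le4\|P_cE\|_F^2+4ry$. Now $\mathbb E\|P_cE\|_F^2\le rm$, and $\mathbb Ey\le C(\sqrt{am}+m)$ by Theorem 4.6.1 of Vershynin (2018). For the second bound, use $\|Y\hat P-\Theta\|_F^2=\|E\hat P\|_F^2+x^2\le ar+ry+x^2$. ∎

**Proof of Theorem 3.** Take a finitely supported prior for the reduced signal $\Theta\in\mathbb R^{k\times m}$. For each support point choose a compatible labeling $U:[p]\to[q]$ of the rows of $B$. Then $H(U)\le p\log q$. Given $U$, the signal has rank at most $r$, and its columns lie in a known space of dimension at most $q\wedge k$. Thus $sV_U(s)\le\mathcal L(q\wedge k)\le Cd$.

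We verify (A.11) with $D=kr$ and $\Delta=Cr(\sqrt{km}+m)$. Compute $\hat P$ from $Y_s$, and let $\Pi$ be the map $A\mapsto A\hat P$. This is a projection of rank $D$ that depends only on $Y_s$. Let $\Omega$ be the posterior covariance of $\operatorname{vec}\Theta$. By Lemma A.4 applied to $Y_s/\sqrt s$,
$$\mathbb E\operatorname{tr}\{(I-\Pi)\Omega\}\le\mathbb E\|\Theta(I-\hat P)\|_F^2\le\Delta/s .$$
By (A.1) and the Cauchy–Schwarz and Jensen inequalities,
$$-V'(s)=\mathbb E\|\Omega\|_F^2\ge\{\mathbb E\operatorname{tr}(\Pi\Omega)\}^2/D\ge\{V(s)-\Delta/s\}_+^2/D .$$

Lemma A.3 now gives $\sqrt{V(1)}\le C\sqrt d+\{(1+2\Delta/D)\Psi(k)\}^{1/2}$. Since $\Psi(k)\le kr$,
$$\Delta\Psi(k)/D\le C\{\sqrt{mr\,\Psi(k)}+mr\}.$$
Hence $\sqrt{V(1)}\le\sqrt{\Psi(k)}+C\sqrt d$, and Lemma A.1 gives the bound on $\mathcal R(X)$.

For $\mathcal M(q,r)$, apply Lemma A.3 to a single row with $U=\theta$, $K=\Delta=0$, $D=r$ and $H=\log q$. ∎

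**Proof of Theorem 4.** We may take $X=I_p$. Write $\Psi=\Psi(p)$. The lower bound is Theorem 1(a).

For the upper bound, take a finitely supported prior. The Bayes risk is concave in the prior and invariant under row permutations, so we may assume that the prior is invariant. Let $U$ be the multiset of rows of $B$. Given $U$, each row takes at most $q$ values in a known $r$-dimensional space. Estimating the rows separately shows that $sV_U(s)\le p\mathcal M(q,r)\le\Psi$.

It remains to prove that
$$I(U;Y_1\mid Y_s)\le C\tilde d,\qquad 1/2\le s<1 . \tag{A.12}$$
Indeed, (A.3) with $\eta=\min\{1/2,(\tilde d/\Psi)^{1/2}\}$ and Lemma A.1 then give the upper bound.

Let $\operatorname{dist}(u,u')$ be the smallest Frobenius distance between orderings of the multisets $u$ and $u'$. Let $\mathcal N$ be a maximal $\sqrt d$-separated subset of the support of $U$. We first show that, for $u_0$ in the support and $K\ge1$,
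$$\log\big|\{u\in\mathcal N:\operatorname{dist}(u,u_0)\le K\sqrt d\}\big|\le q\log(4ep/q)+Cd\log(CK). \tag{A.13}$$

Let $u$ have distinct rows $\beta_i$ with multiplicities $n_i$, and number the distinct rows $\beta^0_1,\beta^0_2,\dots$ of $u_0$. Let $\beta^0_{f(i)}$ be the one nearest to $\beta_i$, and order the $\beta_i$ so that $f$ is nondecreasing. There are at most $(ep/q)^q$ choices for the sequence $(n_i)$, and then at most $4^q$ choices for $f$.

Fix these choices. The matrix with rows $\sqrt{n_i}(\beta_i-\beta^0_{f(i)})$ has at most $q$ rows, rank at most $2r$, and norm at most $K\sqrt d$. Distinct members of $\mathcal N$ give matrices at least $\sqrt d$ apart. By Lemma 3.1 of Candès and Plan (2011), the $q\times m$ matrices of unit Frobenius norm and rank at most $2r$ have an $\epsilon$-net of size at most $(9/\epsilon)^{2r(q+m+1)}$. Discretizing the norm as well, we find at most $(CK)^{Cd}$ such members. This proves (A.13).

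Let $\tilde U$ be a nearest point of $\mathcal N$ to $U$. The chain rule and the sufficiency of $Y_1$ give
$$I(U;Y_1\mid Y_s)\le H(\tilde U\mid Y_s)+I(U;Y_1\mid\tilde U).$$
Given $U=u$, the matrix $B$ is a uniformly random ordering of $u$. Let $P_u$ be the resulting law of $Y_1$. Convexity of relative entropy gives $\mathrm{KL}(P_u\|P_{u'})\le\operatorname{dist}(u,u')^2/2$. Therefore
$$I(U;Y_1\mid\tilde U)\le\mathbb E\,\mathrm{KL}(P_U\|P_{\tilde U})\le d/2 .$$

Let $\hat U$ be the multiset of rows of a support point nearest to $\mathbb E(B\mid Y_s)$. By Theorem 3, $\mathbb E\operatorname{dist}(\hat U,U)^2\le4V(s)\le C(\Psi+d)$. The positive integer $K=1+\lfloor\operatorname{dist}(\hat U,\tilde U)/\sqrt d\rfloor$ thus has mean at most $C(1+\sqrt{\Psi/d})$. Its entropy is at most $\log(e\,\mathbb EK)$. Using (A.13) and Jensen's inequality,
$$H(\tilde U\mid Y_s)\le\log(e\,\mathbb EK)+q\log(4ep/q)+Cd\log(C\,\mathbb EK)\le C\tilde d .$$
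The last step uses $\Psi\ge3p/4$, $q\le d$, and the monotonicity of $x\log(e+\Psi/x)$. This proves (A.12).

Finally, suppose that $\Psi=o(d)$. Fixing a partition into $q$ nonempty groups and rescaling the group means gives $\mathcal R(X)\ge\mathcal L(q)$. Restricting to linear subspaces gives $\mathcal L(q)\ge r\max(q,m)\ge d/2$. There are two cases for the upper bound.

- If $\log q\le r$, then $p\log q\le C\Psi=o(d)$. The first bound of Lemma A.3, with $U$ the labeling, gives $\mathcal R(X)\le(1+o(1))\mathcal L(q)$.
- If $\log q>r$, then $pr\le C\Psi$, so $p=o(m)$. Lemma A.4 applied to the transpose gives $\mathcal R(X)\le mr+Cr(\sqrt{pm}+p)\le(1+o(1))\mathcal L(q)$. ∎

### A.4 Exact risks and adaptation

**Proof of Corollary 1.** (i) The proof of Theorem 1(c) with $n=p=1$, together with Theorem 3, shows that $\mathcal M(q,r)\sim r(1-q^{-2/r})$ along every sequence with $q\to\infty$. For bounded $q$, we have $\mathcal M(q,r)\ge\mathcal M(2,1)>0$ and $\Psi(p)\le2p\log q$. Hence $p\mathcal M(q,r)\asymp\Psi(p)$ in all cases. Since $d=o(\Psi(p))$ implies $\tilde d=o(\Psi(p))$, Theorem 4 gives the result.

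(ii) In the first case, $\Psi(k)\ge\Psi(k_s)\ge(k_s/k)\Psi(k)$. In the second, $\Psi(k_s)\sim\Psi(k)\sim2p\log q$. Apply Theorems 1(c) and 3.

(iii) Almost surely $k=n$. The usual Gaussian bounds for the spectral norm, the column norms and the inner products give
$$\lambda\le(1+o_P(1))(1+\sqrt{p/n})^2,\qquad \mu=O_P\big(\sqrt{(\log p)/n}\big).$$
Thus $k_s/n\to1$ and $\mu\to0$ in probability. Along subsequences with $q\to\infty$, apply (ii) under condition (B). Along subsequences with bounded $q$, we have $r<q$ and $k_sr/p\to0$, so Theorems 1(b) and 3 apply. ∎

**Proof of Theorem 5.** For a signal $\Theta$, let $f(\Theta)$ be the minimum of $(1+\eta)\mathcal R_{q,r}(X)+6(\log q)/\eta$ over the pairs with $\Theta\in X\mathcal S(q,r)$. Let $U=(q,r)$ be a minimizing pair. Under any finitely supported prior, $sV_U(s)\le\mathbb E\mathcal R_U(X)$. Also $H(U)\le3\,\mathbb E\log q$, because $\sum_{q\ge2}\sum_{r\le q}q^{-3}<1$. By (A.2) and (A.3), the Bayes risk is at most $\mathbb Ef(\Theta)$. Lemma A.1 completes the proof. ∎

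## References

Bustin, R. and Shamai, S. (2013). MMSE of "bad" codes. *IEEE Transactions on Information Theory*, 59. arXiv:1106.1017.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, 57.

Donoho, D. and Gavish, M. (2014). Minimax risk of matrix denoising by singular value thresholding. *The Annals of Statistics*, 42.

Foschini, G. J. (1996). Layered space-time architecture for wireless communication in a fading environment when using multi-element antennas. *Bell Labs Technical Journal*, 1.

Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51.

Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, 57.

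Hsieh, K., Rush, C. and Venkataramanan, R. (2022). Near-optimal coding for many-user multiple access channels. arXiv:2102.04730.

Klopp, O., Lu, Y., Tsybakov, A. B. and Zhou, H. H. (2019). Structured matrix estimation and completion. *Bernoulli*, 25. arXiv:1707.02090.

Lapidoth, A. (1996). Nearest neighbor decoding for additive non-Gaussian noise channels. *IEEE Transactions on Information Theory*, 42.

Merhav, N., Guo, D. and Shamai, S. (2010). Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. *IEEE Transactions on Information Theory*, 56.

Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Transactions on Information Theory*, 55.

Polyanskiy, Y. (2017). A perspective on massive random-access. In *IEEE International Symposium on Information Theory*.

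Rimoldi, B. and Urbanke, R. (1996). A rate-splitting approach to the Gaussian multiple-access channel. *IEEE Transactions on Information Theory*, 42.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In *Proceedings of the Second Berkeley Symposium*.

Romanov, E., Bendory, T. and Ordentlich, O. (2022). On the role of channel capacity in learning Gaussian mixture models. In *Conference on Learning Theory*. arXiv:2202.07707.

Rupf, M. and Massey, J. L. (1994). Optimum sequence multisets for synchronous code-division multiple-access channels. *IEEE Transactions on Information Theory*, 40.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *The Annals of Statistics*, 48.

She, Y., Shen, J. and Zhang, C. (2022). Supervised multivariate learning with simultaneous feature auto-grouping and dimension reduction. *Journal of the Royal Statistical Society, Series B*, 84. arXiv:2112.09746.

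Varanasi, M. K. and Guess, T. (1997). Optimum decision feedback multiuser equalization with successive decoding achieves the total capacity of the Gaussian multiple-access channel. In *Asilomar Conference on Signals, Systems and Computers*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
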